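\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\ES}{\mathbb{E}_{\mathcal S}}
\newcommand{\ET}{\mathbb{E}_{\mathcal T}}
\newcommand{\hS}{\widehat{\mathbb{E}}_{\mathcal S}}
\newcommand{\hT}{\widehat{\mathbb{E}}_{\mathcal T}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\wh}{\widehat}
\newcommand{\DR}{_{\mathsf{DR}}}
\newcommand{\PAD}{_{\mathsf{PAD}}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Short Proof of Robustness and Variance Reduction for the Propensity Score Augmented Doubly Robust Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The propensity score augmented doubly robust (PAD) estimator of Lyu and Liu modifies the doubly robust (DR) estimator of a mean under covariate shift. Their main theorem says that PAD is asymptotically normal if either nuisance model is correct, is at least as efficient as DR if the outcome model is correct, and is equivalent to DR if both are. We derive it from one exact identity and one elementary lemma. The identity writes the difference between PAD and DR as a product of a residual vector, a convergent matrix and an imbalance vector. Each correct model centers one of the two vectors, and the other factors then need only converge. The proof uses weaker regularity conditions and sharpens the equivalence to order $n^{-1}$. The efficiency claim requires the working variance to be correct up to scale. The original proof uses a correct working variance although the printed statement omits it, and we show by example that the claim is false without such a condition.
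\end{abstract}

\noindent{\bf Keywords}: Covariate shift; Double robustness; Covariate balance; Model misspecification.

\section{Introduction}

\subsection{Background}

A doubly robust (DR) estimator combines a propensity score (PS) model with an outcome regression (OR) model and stays consistent when one of them fails \citep{robins1994,bang2005}. Its variance, however, depends on how the failing model is fitted. \citet{lyu2023} exploit this when the PS model is the one that fails. Their propensity score augmented doubly robust (PAD) estimator adds to the PS weights a term chosen by constrained least squares. This term involves three fitted models, an estimated centering and several matrix inverses, so a direct expansion of PAD is laborious. The purpose of this paper is to prove their theorem without that expansion.

\subsection{Problem Setup}

We observe $n$ independent copies of $(X,Y)$ from a source population $\mathcal S$ and, independently, $N$ independent copies of $X\in\mathbb R^d$ from a target population $\mathcal T$. The two populations share the law of $Y$ given $X$, whose mean and variance are $m_0(X)$ and $v(X)$. The estimand is $\mu_0=\ET Y$. Population means are written $\ES,\ET$ and sample means $\hS,\hT$. The working models are
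\[
r_\gamma=\exp(X\tr\gamma),\qquad m_\alpha=g(X\tr\alpha),\qquad v_\theta=v_\theta(X),
\]
where $g$ is a known link. The PS model is \emph{correct} if some $r_{\gamma_0}$ is the density ratio $r_0$ of $X$ on $\mathcal T$ to $X$ on $\mathcal S$. The OR model is \emph{correct} if $m_0=m_{\alpha_0}$ for some $\alpha_0$.

\subsection{Related literature}

Variance reduction under a correct PS model and a wrong OR model was developed by \citet{cao2009}, \citet{tan2010} and \citet{shu2018}. For the opposite case, the PAD estimator and the theorem studied here are due to \citet{lyu2023}, and theirs is the only earlier proof we know. Our numbering and comments refer to their arXiv text and have not been checked against the journal version. They first solve the least squares problem and then establish root-$n$ rates for the centered basis, the nuisance parameters and the augmentation coefficient. After these four lemmas, they compare PAD with three linearized statistics, one for each combination of correct models. We retain their solution of the least squares problem and their idea that its objective is the asymptotic variance. Their observation that the limiting coefficient vanishes under a correct PS model is the starting point of our identity.

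Corrections that are linear in a covariate imbalance are familiar from survey calibration \citep{deville1992}. Exact equivalences between weighting and regression also appear in \citet{robins2007}, \citet{bruns2023} and \citet{han2026}. Of these, the closest to our identity is Proposition 3.2 of \citet{bruns2023}, which concerns linear outcome models with linear weights. The way we use the identity parallels the well-known product form of the bias of a DR estimator \citep{rotnitzky2021}. Our technical lemma is a version of a classical principle: estimating a parameter has no first-order effect on an average whose mean does not depend on it \citep{randles1982,newey1994}. We prove the version we need.

\subsection{Our contribution}

We show that, in finite samples,
\[
\wh\mu\PAD=\wh\mu\DR+(\text{OR residual moments})\tr\,\wh A\,(\text{PS imbalance}),
\]
where $\wh A$ is a random matrix that converges in probability. All matrix inverses in the construction lie in $\wh A$, and we need neither a rate nor an expansion for it. Double robustness then follows by the same argument for both models. Equivalence under two correct models follows by multiplying two rates. The only limit theorems used are the law of large numbers, the central limit theorem and Slutsky's theorem.

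The argument also completes the case of a correct PS model and a wrong OR model. There the augmentation coefficient contributes at first order, so it must be asymptotically normal \emph{jointly} with the DR estimator. The original proof appeals to its continuity in the nuisance estimators, which does not give this. Here the joint limit requires no separate work.

\section{Method}

\subsection{DR and PAD estimators}

Let $\wh\gamma$ and $\wh\alpha$ solve
\begin{equation}
\hS Xr_\gamma=\hT X,\qquad \hS X(Y-m_\alpha)=0,
\label{eq:ee}
\end{equation}
and let $\wh\theta$ estimate the parameter of the variance model. Put $D_\alpha=X\dot g(X\tr\alpha)$, where $\dot g$ is the derivative of $g$. We abbreviate the fitted functions $r_{\wh\gamma},m_{\wh\alpha},D_{\wh\alpha},v_{\wh\theta}$ to $\wh r,\wh m,\wh D,\wh v$. The DR estimator is
\[
\wh\mu\DR=\hS\,\wh r\,(Y-\wh m)+\hT\wh m,
\]
and Algorithm \ref{alg:pad} restates PAD in this notation.

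\begin{algorithm}[htb]
\caption{The PAD estimator of \citet{lyu2023}}
\label{alg:pad}
\noindent[Step 1] Compute $\wh\gamma$, $\wh\alpha$ and $\wh\theta$.

\smallskip
\noindent[Step 2] For a basis $\Phi=\phi(X)\in\mathbb R^p$ with $p>d$, set $\wh c=\hT(\wh v\,\Phi)/\hT\wh v$ and $\wh\Psi=\Phi-\wh c$.

\smallskip
\noindent[Step 3] Set $\wh H=\hS X\wh D\tr$, $\wh L=\wh H^{-1}(\hT\wh D-\hS\wh r\wh D)$ and $\wh a=\hS\wh\Psi\wh D\tr$. Let $\wh\beta$ minimize
\[
\wh V(\beta)=\hS\,\wh v\,(\wh r+\wh\Psi\tr\beta)^2+2\wh L\tr\,\hS\,\wh v\,X(\wh r+\wh\Psi\tr\beta)
\quad\text{subject to}\quad \wh a\tr\beta=0.
\]

\noindent[Step 4] Return $\wh\mu\PAD=\hS(\wh r+\wh\Psi\tr\wh\beta)(Y-\wh m)+\hT\wh m$.
\end{algorithm}

\subsection{Product form of the PAD estimator}\label{sec:product}

The algebra in this subsection is exact and assumes no model to be correct. Define
\[
\wh\Sigma=\hS\,\wh v\,\wh\Psi\wh\Psi\tr,\qquad
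\wh G=\hS\,\wh v\,\wh\Psi X\tr,\qquad
\wh b=\hS\,\wh r\,\wh v\,\wh\Psi+\wh G\wh L,
\]
so that $\wh V(\beta)=\wh V(0)+2\beta\tr\wh b+\beta\tr\wh\Sigma\beta$. Suppose that $\hT\wh v\neq0$, $\wh H$ is invertible, $\wh\Sigma$ is positive definite and $\wh a$ has rank $d$. Then
\begin{equation}
\wh\beta=-\wh K\wh b,\qquad
\wh K=\wh\Sigma^{-1}-\wh\Sigma^{-1}\wh a\,(\wh a\tr\wh\Sigma^{-1}\wh a)^{-1}\wh a\tr\wh\Sigma^{-1}.
\label{eq:beta}
\end{equation}
Indeed, this vector satisfies the constraint, and the gradient $2(\wh\Sigma\wh\beta+\wh b)$ lies in the column space of $\wh a$, which is orthogonal to every feasible direction.

Collect the parameters in $\eta=(\alpha,\gamma,\theta,c)$. Define the \emph{residual} and \emph{imbalance} vectors
\[
R_n(\eta)=\hS(\Phi-c)(Y-m_\alpha),\qquad
B_n(\eta)=\hT Z_\eta-\hS r_\gamma Z_\eta,\qquad
Z_\eta=\begin{pmatrix}v_\theta(X)\,(\Phi-c)\\ D_\alpha\end{pmatrix}.
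\]
Step 2 forces $\hT\wh v\,\wh\Psi=0$, so the upper block of $B_n(\wh\eta)$ is $-\hS\,\wh r\,\wh v\,\wh\Psi$. By Step 3, the lower block is $\wh H\wh L$. Thus both terms of $\wh b$ are linear in the imbalance, and \eqref{eq:beta} becomes
\[
\wh\beta=\wh A\,B_n(\wh\eta),\qquad \wh A=\wh K\,\big[\,I_p,\ -\wh G\wh H^{-1}\big].
\]
Step 4 adds $R_n(\wh\eta)\tr\wh\beta$ to the DR estimator. Hence
\begin{equation}
\boxed{\ \wh\mu\PAD=\wh\mu\DR+R_n(\wh\eta)\tr\,\wh A\,B_n(\wh\eta).\ }
\label{eq:product}
\end{equation}

\subsection{Role of the two nuisance models}\label{sec:role}

The error of the DR estimator is $\wh\mu\DR-\mu_0=M_n(\wh\eta)$, where
\[
M_n(\eta)=\hS r_\gamma(Y-m_\alpha)+\hT(m_\alpha-\mu_0).
\]
Each correct model centers $M_n$ together with one outer factor of the product in \eqref{eq:product}.

\paragraph{Correct PS model.} Here $\ES r_{\gamma_0}f=\ET f$ for every $f(X,Y)$ integrable on $\mathcal T$. So $M_n(\eta)$ and $B_n(\eta)$ have mean zero when $\gamma=\gamma_0$, whatever the values of $\alpha,\theta,c$.

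\paragraph{Correct OR model.} Here $\mathbb E(Y-m_{\alpha_0}\mid X)=0$ and $\ET m_{\alpha_0}=\mu_0$. So $M_n(\eta)$ and $R_n(\eta)$ have mean zero when $\alpha=\alpha_0$, whatever the values of $\gamma,\theta,c$.

\section{Asymptotic analysis}\label{sec:thm}

We work in the framework of \citet{lyu2023} and make its three standing conventions explicit.

First, $\bar\gamma$ and $\bar\alpha$ are the unique solutions of the population version of \eqref{eq:ee}, and $\wh\gamma,\wh\alpha$ are roots converging to them in probability, as in their Section 2.2. In particular, $\bar\gamma=\gamma_0$ or $\bar\alpha=\alpha_0$ when the corresponding model is correct. Remark \ref{rem:roots} in the Appendix shows that such roots exist, and that there is no choice to make when $g$ is monotone.

Second, $n/N$ is bounded. To speak of a limiting variance we let $n/N\to\rho\in[0,\infty)$, along a subsequence if necessary. None of the comparisons below depends on $\rho$.

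Third, at the limit $\bar\theta$ of $\wh\theta$, the function $v_{\bar\theta}\ge0$ is square integrable on both populations and $\ET v_{\bar\theta}>0$. They use this tacitly in defining the centering and in their Lemmas B2 and B4.

Let $\bar c=\ET(v_{\bar\theta}\Phi)/\ET v_{\bar\theta}$, $\bar\eta=(\bar\alpha,\bar\gamma,\bar\theta,\bar c)$, $\bar r=r_{\bar\gamma}$ and $J=\ES\bar rXX\tr$. The symbols $\Psi,H,L,a,\Sigma,b,K,A$ denote the quantities of Section 2 with $\wh\eta$ replaced by $\bar\eta$ and sample means by population means. Finally, let $\bar\beta=-Kb$, which is the vector in their Lemma B1.

\begin{assumption}\label{a1}
$X$ and $\Phi$ are bounded on both populations, and $\ES Y^2<\infty$.
\end{assumption}

\begin{assumption}\label{a2}
The derivative $\dot g$ exists and is Lipschitz.
\end{assumption}

\begin{assumption}\label{a3}
$\Sigma$ is positive definite, $H$ and $J$ are invertible, and $a$ has rank $d$.
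\end{assumption}

\begin{assumption}\label{a4}
Near $\bar\theta$, the map $\theta\mapsto v_\theta(x)$ is Lipschitz uniformly in $x$. Moreover, $\wh\theta-\bar\theta=O_p(n^{-1/2})$.
\end{assumption}

\begin{remark}
Each assumption follows from the one with the same number in \citet{lyu2023}, where we read the eigenvalue condition on the rectangular matrix $a$ as a condition on singular values. We do not require a fourth moment of $Y$, differentiability of $v_\theta$, or a limit law for $\wh\theta$.
\end{remark}

The proof of the following theorem is in Appendix \ref{sec:proof}.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{a1}--\ref{a4} hold.
\begin{enumerate}
\item[(i)] {\bf Double robustness.} If at least one of the PS and OR models is correct, then $n^{1/2}(\wh\mu\PAD-\mu_0)$ converges in law to a centered normal variable. In particular, $\wh\mu\PAD$ is consistent.

\item[(ii)] {\bf Variance reduction.} Let the OR model be correct and the PS model arbitrary. Put $w=\bar r+X\tr L$ and $h=\Psi\tr\bar\beta$. The asymptotic variances of $n^{1/2}(\wh\mu\PAD-\mu_0)$ and $n^{1/2}(\wh\mu\DR-\mu_0)$ satisfy
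\begin{equation}
\sigma^2\PAD-\sigma^2\DR=\ES\,v\,(2wh+h^2).
\label{eq:gap}
\end{equation}
If $v=\kappa v_{\bar\theta}$ for a constant $\kappa>0$, this difference equals $-\kappa\bar\beta\tr\Sigma\bar\beta$. Then $\sigma^2\PAD\le\sigma^2\DR$, and the inequality is strict exactly when $\bar\beta\ne0$.

\item[(iii)] {\bf Equivalence.} If both models are correct, then $\wh\mu\PAD-\wh\mu\DR=O_p(n^{-1})$. Hence the two estimators are asymptotically equivalent and share their asymptotic variance.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem 1(ii) of \citet{lyu2023} is printed without a condition on $v_{\bar\theta}$. Its proof writes the asymptotic variance with $v_{\bar\theta}$ in place of $v$, which is our case $\kappa=1$, and their Section 2.2 notes that a wrong variance model affects the gain in efficiency. Section \ref{sec:example} shows that the unconditional reading is false. Formula \eqref{eq:gap} decides the comparison for every working variance. Parts (i) and (iii) hold whether or not that variance is correct.
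\end{remark}

\section{Example with a wrong variance model}\label{sec:example}

Take $d=1$, $g(t)=t$ and $v_\theta\equiv1$, so that the choice of $\wh\theta$ is immaterial. Let $X$ be uniform on $[-3,3]$ in the source. In the target, let it have density $1/4$ on $|x|\le1$ and $1/8$ on $1<|x|\le3$. Let $Y\mid X\sim\mathrm N\{0,v(X)\}$, with $v(x)=2$ for $|x|\le1$ and $v(x)=1$ otherwise. Choose $\Phi=(1\{X<-1\},\,1\{X>1\})\tr$.

The OR model is correct with $\alpha_0=0$, and the PS model is wrong. By symmetry, $\bar\gamma=0$ and $L=0$, so $w=1$. Also $H=J=3$, $\bar c=(1/4,1/4)\tr$ and
\[
\Sigma=\frac1{48}\begin{pmatrix}11&-5\\-5&11\end{pmatrix},\qquad
a=\frac23\begin{pmatrix}-1\\1\end{pmatrix},\qquad
b=\frac1{12}\begin{pmatrix}1\\1\end{pmatrix}.
\]
Thus Assumptions \ref{a1}--\ref{a4} hold, both in our form and in the original one. The unconstrained minimizer $-\Sigma^{-1}b=-(2/3,2/3)\tr$ is feasible and therefore equals $\bar\beta$. So $h=1/3$ on $|X|\le1$ and $h=-1/3$ elsewhere, and \eqref{eq:gap} gives
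\[
\sigma^2\PAD-\sigma^2\DR=\frac13\cdot2\cdot\frac79-\frac23\cdot1\cdot\frac59=\frac4{27}>0.
\]
In this example PAD is strictly less efficient than DR.

\section{Discussion}

Identity \eqref{eq:product} separates the robustness of PAD from its efficiency. The proofs of parts (i) and (iii) use nothing about $\wh A$ except its convergence in probability to a constant. They therefore apply unchanged to any other convergent matrix, such as the one obtained by adding a fixed ridge penalty to $\wh V$. The least squares problem matters only in part (ii). There its constraint removes the effect of estimating $\alpha$ on the correction, and its objective matches the true variance when the variance model is correct.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}

\section{Asymptotic justification}\label{sec:proof}

\subsection{Technical lemma}

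Call a statistic \emph{asymptotically linear} if it equals $\hS f+\hT\tilde f+o_p(n^{-1/2})$ for fixed square integrable $f,\tilde f$ with $\ES f+\ET\tilde f=0$. By the central limit theorem, $n^{1/2}$ times such a statistic converges in law to $\mathrm N(0,\Var_{\mathcal S}f+\rho\Var_{\mathcal T}\tilde f)$. The property is preserved by sums, and by multiplication by a matrix that converges in probability to a constant.

Call $F_n(\eta)=\hS f_\eta+\hT\tilde f_\eta$ a \emph{Lipschitz average} if, on a ball around $\bar\eta$, each summand is bounded by $\Lambda$ and is $\Lambda$-Lipschitz in $\eta$, where $\Lambda$ is a square integrable function of the observation. Write $F(\eta)=\mathbb EF_n(\eta)$. Then $F_n$ has Lipschitz constant $\Lambda_n=\hS\Lambda+\hT\Lambda$, which converges in probability to a constant. Together with Chebyshev's inequality at $\bar\eta$, this gives
\begin{equation}
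|F_n(\eta)-F(\bar\eta)|\le\Lambda_n|\eta-\bar\eta|+O_p(n^{-1/2})\quad\text{uniformly on the ball.}
\label{eq:lip}
\end{equation}
All sample means entering $\wh c,\wh A,\wh b,M_n,R_n,B_n$ and \eqref{eq:ee} are Lipschitz averages. So are the derivatives of $(M_n,R_n)$ in $\alpha$, of $(M_n,B_n)$ in $\gamma$, and of \eqref{eq:ee}. Indeed, by Assumptions \ref{a1}, \ref{a2} and \ref{a4}, each of their terms is a product of bounded Lipschitz factors, such as $X,\Phi,c,r_\gamma,m_\alpha,D_\alpha$, and at most one factor $Y$ or $v_\theta$.

Write $\eta=(\tau,\nu)$, where $\tau$ is $\alpha$ or $\gamma$ and $\nu$ holds the other coordinates. Suppose that $\partial_\tau F_n$ is a Lipschitz average, and let $\dot F$ be its mean at $\bar\eta$. Integrating it along a segment and using \eqref{eq:lip}, we get, for any consistent $\wh\nu$,
\begin{equation}
F_n(\wh\tau,\wh\nu)=F_n(\bar\tau,\wh\nu)+\{\dot F+o_p(1)\}(\wh\tau-\bar\tau).
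\label{eq:taylor}
\end{equation}
Applied to the equations \eqref{eq:ee}, which do not involve $\nu$, this yields the usual expansions
\begin{equation}
\begin{aligned}
\wh\alpha-\bar\alpha&=H^{-1}\hS X(Y-m_{\bar\alpha})+o_p(n^{-1/2}),\\
\wh\gamma-\bar\gamma&=J^{-1}(\hT X-\hS\bar rX)+o_p(n^{-1/2}).
\end{aligned}
\label{eq:nuis}
\end{equation}
Since $\wh c$ is a ratio of Lipschitz averages evaluated at $\wh\theta$, \eqref{eq:lip} and Assumption \ref{a4} now give $\wh\eta-\bar\eta=O_p(n^{-1/2})$.

\begin{lemma}\label{lem:plug}
Let $F_n$ and $\partial_\tau F_n$ be Lipschitz averages, and let $F(\bar\tau,\nu)=0$ for all $\nu$ near $\bar\nu$. Then
\[
F_n(\wh\eta)=F_n(\bar\eta)+\dot F\,(\wh\tau-\bar\tau)+o_p(n^{-1/2}),
\]
and $F_n(\wh\eta)$ is asymptotically linear.
\end{lemma}

\begin{proof}
By \eqref{eq:taylor} and \eqref{eq:nuis}, it suffices to show that $F_n(\bar\tau,\wh\nu)-F_n(\bar\eta)=o_p(n^{-1/2})$. Put
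\[
W_n(t)=n^{1/2}\{F_n(\bar\tau,\bar\nu+n^{-1/2}t)-F_n(\bar\eta)\}.
\]
Fix $C<\infty$ and take $n$ large. For $|t|\le C$, $W_n(t)$ has mean zero and is a two-sample average of terms bounded by $C\Lambda$. Chebyshev's inequality gives $W_n(t)=o_p(1)$. Moreover, $W_n$ is $\Lambda_n$-Lipschitz. For a finite $\delta$-net $t_1,\dots,t_k$ of the ball $|t|\le C$, it follows that
\[
\sup_{|t|\le C}|W_n(t)|\le\max_{j\le k}|W_n(t_j)|+\delta\Lambda_n=o_p(1)+\delta\Lambda_n.
\]
As $\delta$ is arbitrary, the supremum is $o_p(1)$. As $C$ is arbitrary and $\wh t=n^{1/2}(\wh\nu-\bar\nu)=O_p(1)$, we conclude that $W_n(\wh t\,)=o_p(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

By \eqref{eq:lip}, every Lipschitz average evaluated at $\wh\eta$ converges in probability to its population value. By Assumption \ref{a3}, identity \eqref{eq:product} therefore holds with probability tending to one. For the same reason, $\wh A$, $R_n(\wh\eta)$ and $B_n(\wh\eta)$ converge in probability to constants, and $\wh\beta$ converges to $\bar\beta$.

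\begin{proof}[Proof of (i)]
By Section \ref{sec:role}, Lemma \ref{lem:plug} applies to $(M_n,B_n)$ with $\tau=\gamma$ if the PS model is correct, and to $(M_n,R_n)$ with $\tau=\alpha$ if the OR model is correct. In either case, consider
\[
\wh\mu\PAD-\mu_0=M_n(\wh\eta)+R_n(\wh\eta)\tr\wh A\,B_n(\wh\eta).
\]
The first term is asymptotically linear. So is one factor of the second term, while its other two factors converge to constants. Hence the sum is asymptotically linear.
\end{proof}

\begin{proof}[Proof of (ii)]
As in the verification of \eqref{eq:beta}, $a\tr\bar\beta=0$ and $\Sigma\bar\beta+b$ lies in the column space of $a$. In particular, $\bar\beta\tr b=-\bar\beta\tr\Sigma\bar\beta$.

Put $\varepsilon=Y-m_0(X)$. With $\tau=\alpha$, the mean derivatives are $\dot M=(\ET D_{\bar\alpha}-\ES\bar rD_{\bar\alpha})\tr=L\tr H$ and $\dot R=-a$. Lemma \ref{lem:plug}, expansion \eqref{eq:nuis} and $\bar\beta\tr a=0$ give
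\begin{align*}
\wh\mu\DR-\mu_0&=M_n(\wh\eta)=\hS\,w\varepsilon+\hT(m_0-\mu_0)+o_p(n^{-1/2}),\\
\wh\mu\PAD-\wh\mu\DR&=\wh\beta\tr R_n(\wh\eta)=\hS\,h\varepsilon+o_p(n^{-1/2}).
\end{align*}
Therefore
\[
\sigma^2\DR=\ES\,v\,w^2+\rho\Var_{\mathcal T}m_0,\qquad
\sigma^2\PAD=\ES\,v\,(w+h)^2+\rho\Var_{\mathcal T}m_0,
\]
which proves \eqref{eq:gap}. Finally, $b=\ES v_{\bar\theta}\Psi w$. If $v=\kappa v_{\bar\theta}$, the right side of \eqref{eq:gap} is thus
\[
\kappa(2\bar\beta\tr b+\bar\beta\tr\Sigma\bar\beta)=-\kappa\bar\beta\tr\Sigma\bar\beta,
\]
and $\Sigma$ is positive definite.
\end{proof}

\begin{proof}[Proof of (iii)]
Both applications of Lemma \ref{lem:plug} in part (i) are now available. So $R_n(\wh\eta)$ and $B_n(\wh\eta)$ are each $O_p(n^{-1/2})$, and the product in \eqref{eq:product} is $O_p(n^{-1})$.
\end{proof}

\begin{remark}\label{rem:roots}
For completeness, we recall why the consistent roots of Section \ref{sec:thm} exist. Write either equation in \eqref{eq:ee} as $U_n(\tau)=0$, with invertible mean derivative $\dot U=J$ or $\dot U=-H$ at $\bar\tau$. Fix a small $\delta>0$. By \eqref{eq:lip}, with probability tending to one the map $\tau\mapsto\tau-\dot U^{-1}U_n(\tau)$ is $\frac12$-Lipschitz on $|\tau-\bar\tau|\le\delta$ and moves $\bar\tau$ by less than $\delta/2$. It is then a contraction of this ball into its interior. So the ball contains exactly one root, and that root is isolated. For $\gamma$, and for $\alpha$ when $g$ is monotone, $U_n$ is the gradient of a convex or concave function. Its roots then form a convex set, so the isolated root is the only one.
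\end{remark}

\end{document}
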